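# SHARP FLUCTUATION BOUNDS FOR RELATIVELY NONEXPANSIVE MAPPINGS WITH INTERIOR FIXED POINTS

Claude

*Autonomous unpublished manuscript*

In a uniformly convex and uniformly smooth Banach space, the Matsushita–Takahashi iteration converges strongly when the fixed point set contains a ball. We determine its worst-case number of $\varepsilon$-fluctuations, up to constants, in terms of the modulus of convexity. For resolvents of maximal monotone operators we prove the lower bound $c\varepsilon^{1-q}$, where $q$ is the infimum of the power types of convexity of all equivalent norms. This identifies $q-1$ as the best exponent that renorming can approach. In infinite-dimensional $L_p$, $2<p<\infty$, the exact order $\varepsilon^{1-p}$ is reached already by the proximal algorithm for Lipschitz convex functions.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with duality mapping $J$, and let $T$ be a relatively nonexpansive self-mapping of a closed convex set $C\subset E$. Matsushita and Takahashi [12] studied the iteration

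$$x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JTx_n\big),\qquad n=0,1,2,\dots,\tag{1.1}$$

where $\Pi_C$ is the generalized projection. They proved that $\{x_n\}$ converges strongly if the fixed point set $F(T)$ has an interior point and $\liminf\alpha_n(1-\alpha_n)>0$ [12, Theorem 3.3]. They applied this to the proximal algorithm for maximal monotone operators [12, Theorem 4.8].

No uniform rate of convergence is possible here, because $T$ may be arbitrarily close to the identity. One can instead count fluctuations, as Avigad and Rute [1] did for the mean ergodic theorem. A sequence has $N$ *$\varepsilon$-fluctuations* if there are indices

$$m_1<n_1\le m_2<n_2\le\dots\le m_N<n_N\quad\text{with}\quad\|x_{n_j}-x_{m_j}\|\ge\varepsilon\ \text{ for all }j.\tag{1.2}$$

In a Hilbert space, convergence under the interior condition goes back to Moreau [14]. There the sequence has finite length [2, Proposition 5.10], so it has $O(1/\varepsilon)$ fluctuations. In Euclidean spaces, Daniilidis, David, Durand-Cartagena, and Lemenant [5] proved that bounded proximal sequences of convex functions have finite length without an interior condition. Böhm and Daniilidis [3] extended this to other algorithms. By contrast, Bolte and Pauwels [4] found a bounded Bregman descent sequence that does not converge, for a kernel defined on a square.

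The proof in [12] bounds the length of the *dual* sequence $\{Jx_n\}$. If $E$ has modulus of convexity of power type $q$, this gives only $O(\varepsilon^{1-q})$ fluctuations for $\{x_n\}$. One might hope to recover the Hilbert space bound by a better argument, by restricting to resolvents, or by choosing a better norm. We show how far each of these can go.

Assume $\sup\alpha_n<1$, and normalize so that $\|x_0\|\le1$ and $F(T)$ contains the ball of radius $1/10$ about the origin. We prove the following worst-case results, in which the mapping may depend on $\varepsilon$.

1. In every $E$ of dimension at least two, the largest number of fluctuations lies between constant multiples of $\varepsilon/\delta(16\varepsilon)$ and $\varepsilon/\delta(\varepsilon/2)$, where $\delta$ is the modulus of convexity (Theorem 3.1).
2. Resolvents produce at least $c\varepsilon^{1-q(E)}$ fluctuations, where $q(E)$ is the infimum of the power types of convexity of all equivalent norms (Theorem 3.5).
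3. Resolvents of subdifferentials of Lipschitz convex functions produce at least $c\varepsilon^{1-q_0(E)}$ fluctuations, where $q_0(E)$ is the infimum of the Rademacher cotypes of $E$ (Theorem 3.9).

As applications, we find the optimal exponent under renorming and the exact order in $L_p$ spaces of dimension at least three. We also show that resolvents can obey a strictly better bound in dimension two.

## 2. Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth, and $\dim E\ge2$. Then $J:E\to E^*$ is a homogeneous, strictly monotone homeomorphism, and $J^{-1}$ is the gradient of $\|\cdot\|^2/2$ on $E^*$. Put

$$V(z,x)=\|z\|^2-2\langle z,Jx\rangle+\|x\|^2.$$

A mapping $T:C\to C$ is *relatively nonexpansive* if $V(z,Tx)\le V(z,x)$ for $z\in F(T)$ and $x\in C$, and if $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $z\in F(T)$. The resolvent $(J+A)^{-1}J$ of a maximal monotone operator $A$ with a zero is relatively nonexpansive, with fixed point set $A^{-1}0$; see [12]. We absorb the resolvent parameter into $A$.

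We fix $\{\alpha_n\}\subset[0,1)$ with $\beta_n:=1-\alpha_n\ge\beta>0$. Every sequence allowed in [12, Theorem 3.3] has this form once finitely many idle steps are deleted. We put $\rho=1/10$ and $B_\rho=\{z:\|z\|\le\rho\}$, and we call a sequence (1.1) an *orbit*. For a resolvent, $C=E$ and the orbit satisfies

$$w_n=Tx_n,\qquad g_n=Jx_n-Jw_n\in Aw_n,\qquad Jx_{n+1}=Jx_n-\beta_ng_n.\tag{2.1}$$

An orbit of a convex function $\varphi$ means an orbit with $A=\partial\varphi$.

Let $N_{\rm rel}(\varepsilon)$ be the supremum of the number of $\varepsilon$-fluctuations over all orbits with $T$ relatively nonexpansive, $B_\rho\subset F(T)$, and $\|x_0\|\le1$. Define $N_{\rm res}(\varepsilon)$ by allowing only resolvents, and $N_{\min}(\varepsilon)$ by allowing only orbits of Lipschitz convex functions. Since $0\in F(T)$, all the points $x_n$ and $Tx_n$ lie in the unit ball.

The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on $E$ and $\beta$ unless called absolute. For small $\varepsilon$,

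$$c/\varepsilon\le N_{\min}(\varepsilon)\le N_{\rm res}(\varepsilon)\le N_{\rm rel}(\varepsilon),\tag{2.2}$$

because the orbit of $\kappa(\|\cdot\|-\rho)_+$ moves radially to $B_\rho$ in steps of length at most $\kappa$.

The modulus of convexity is

$$\delta(t)=\inf\{1-\|x+y\|/2:\ \|x\|=\|y\|=1,\ \|x-y\|\ge t\}.$$

By results of Nordlander and Figiel (see [8, 11]),

$$\delta(t)\le t^2/4,\qquad \delta(s)/s^2\le K\delta(t)/t^2\quad(0<s\le t\le2).\tag{2.3}$$

A norm has *power type $q$* if $\delta(t)\ge ct^q$. Let $q(E)$ be the infimum of the power types of all equivalent norms, which is finite by Pisier's theorem [15]. Let $q_0(E)$ be the infimum of those $q\ge2$ for which $E$ has Rademacher cotype $q$. Then $2\le q_0(E)\le q(E)$.

**PROPOSITION 2.1** (Matsushita and Takahashi [12, (3.27)]). *If $B_\rho\subset F(T)$ and $\|x_0\|\le1$, then $\sum_n\|Jx_n-Jx_{n+1}\|\le1/(2\rho)=5$.*

The proof of this estimate uses only $0\le\alpha_n\le1$. If $C=E$, it gives $Jx_n-JTx_n\to0$ because $\beta_n\ge\beta$. Hence the orbit converges strongly to a fixed point.

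**PROPOSITION 2.2** (Maurey and Pisier [13]). *Let $Z$ be an infinite-dimensional Banach space and let $s$ be the supremum of its Rademacher types. For all $d$ and $\eta>0$, $Z$ has a subspace that is $(1+\eta)$-isomorphic to $\ell_s^d$.*

The next two lemmas are routine.

**LEMMA 2.3.** (1) *If $\|x\|,\|y\|\le1$, then $\langle x-y,Jx-Jy\rangle\ge c\,\delta(\|x-y\|/2)$.*

(2) *If $0<\varepsilon<1/4$, there are unit vectors $u,v$ with $\|u-v\|\ge\varepsilon$ and $\|Ju-Jv\|\le4\delta(4\varepsilon)/\varepsilon$.*

*Proof.* (1) Write $x=Ru$ and $y=R'v$ with unit vectors $u,v$ and $R\ge R'$. Put $d=\|x-y\|$ and $t=\|u-v\|$. Since $\langle u+v,Ju+Jv\rangle\le4(1-\delta(t))$,

$$\langle x-y,Jx-Jy\rangle=(R-R')^2+RR'\langle u-v,Ju-Jv\rangle\ge(R-R')^2+4RR'\delta(t).$$

If $R-R'\ge d/4$, use the first inequality in (2.3). Otherwise $R'\ge R/2$ and $t\ge Rt\ge d/2$, and the second inequality applies.

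(2) Take unit vectors $x,y$ with $\|x-y\|\ge4\varepsilon$ and $\|x+y\|\ge2-3\delta(4\varepsilon)$. Let the unit functionals $z^*$ and $h^*$ norm $x+y$ and $x-y$. Put $\sigma=\delta(4\varepsilon)/\varepsilon<1$, and let the unit vectors $u$ and $v$ norm $z^*+\sigma h^*$ and $z^*-\sigma h^*$. Then

$$2+\varepsilon\sigma\le\|z^*+\sigma h^*\|+\|z^*-\sigma h^*\|\le2+\sigma\|u-v\|.$$

Both $Ju$ and $Jv$ are within $2\sigma$ of $z^*$. $\square$

**LEMMA 2.4.** *Let $W$ be a closed subspace of $E^*$ with $\dim W\ge2$, and let $G=W^*$ be the corresponding quotient of $E$. Then $N_{\rm res}$ and $N_{\min}$ for $E$ are at least as large as for $G$.*

*Proof.* Let $Q:E\to G$ be the quotient mapping. For $y\in W$ we have $QJ^{-1}y=J_G^{-1}y$. Given a maximal monotone $A$ on $G$, extend the monotone operator $x\mapsto A(Qx)\subset W$ to a maximal monotone operator on $E$. If $A=\partial\varphi$, take $\partial(\varphi\circ Q)$. The condition on $B_\rho$ is preserved. By (2.1), an orbit $\{x_n\}$ in $G$ gives the orbit $\{J^{-1}J_Gx_n\}$ in $E$. This orbit has the same norms, and $Q$ maps it onto $\{x_n\}$. $\square$

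## 3. Main results

We begin with arbitrary relatively nonexpansive mappings.

**THEOREM 3.1.** *For all sufficiently small $\varepsilon>0$,*

$$\frac{c\,\varepsilon}{\delta(16\varepsilon)}\le N_{\rm rel}(\varepsilon)\le\frac{K\varepsilon}{\delta(\varepsilon/2)}.$$

*The lower bound is attained by a continuous mapping $T:E\to E$ with $F(T)=B_\rho$.*

*Proof.* By Lemma 2.3(1) and (2.3), $\|x_n-x_m\|\ge\varepsilon$ implies $\|Jx_n-Jx_m\|\ge c\delta(\varepsilon/2)/\varepsilon$. Proposition 2.1 gives the upper bound.

Put $\omega=\delta(16\varepsilon)/\varepsilon$, and let $\varepsilon<1/16$ be so small that $6\omega\le\beta$. By Lemma 2.3(2), there are unit vectors $u,v$ with $\|u-v\|\ge4\varepsilon$ and $\|Ju-Jv\|\le\omega$. Let $u_n$ alternate between $u$ and $v$, and put

$$x_n=R_nu_n,\qquad R_n=1-3n\omega,\qquad0\le n\le N=\lfloor1/(6\omega)\rfloor.$$

Then $\|x_n-x_{n+1}\|\ge R_n\|u-v\|/2\ge\varepsilon$. These points begin an orbit if, for $n<N$, $JTx_n$ equals

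$$y_n=\Big(R_n-\frac{3\omega}{\beta_n}\Big)Ju_n-\frac{R_{n+1}}{\beta_n}(Ju_n-Ju_{n+1}).$$

We have $\|y_n\|\le R_n-2\omega/\beta_n$ and $\|y_n-Jx_n\|\le4\omega/\beta_n$. Since $R_n\ge1/2$, the pair $(x,y)=(x_n,y_n)$ satisfies

$$\|y\|^2+2\rho\|y-Jx\|\le\|x\|^2\tag{3.1}$$

with strict inequality. Condition (3.1) says that $V(z,J^{-1}y)\le V(z,x)$ for all $z\in B_\rho$. It is convex in $y$, and it holds for $y=JPx$, where $P$ is the radial retraction onto $B_\rho$.

Choose continuous functions $\chi_n:E\to[0,1]$ with $\chi_n(x_n)=1$ and with disjoint supports outside $B_\rho$. Make the support of $\chi_n$ so small that on it (3.1) holds with $y=y_n$ and $\|y_n\|\le\|x\|-\omega$. Define

$$JTx=\Big(1-\sum_{n<N}\chi_n(x)\Big)JPx+\sum_{n<N}\chi_n(x)y_n.$$

Then $T$ is continuous, fixes $B_\rho$, and satisfies (3.1) with $y=JTx$. Also $\|Tx\|\le\max\{\rho,\|x\|-\omega\}$, so $z_n-Tz_n\to0$ implies $\limsup\|z_n\|\le\rho$. Hence $F(T)=B_\rho$ and $T$ is relatively nonexpansive. $\square$

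We turn to resolvents. Their orbits will circle many times around a nearly flat piece of the unit sphere while moving slowly toward the origin. For a unit functional $y$, the *slice of depth $t$* is

$$\Sigma(y,t)=\{x:\|x\|\le1,\ \langle x,y\rangle\ge1-t\}.$$

The use of a largest slice below is in the spirit of Macbeath regions and of Caffarelli's normalization of sections of convex functions.

**PROPOSITION 3.2.** *There is an absolute constant $c_0>0$ with the following property. Let $\dim E=3$, and normalize volume so that the unit ball has volume $1$. If some slice of depth $t$ has volume at least $\varepsilon^2t$, and $0<t\le c_0\varepsilon^2\le c_0$, then $N_{\rm res}(c_0\varepsilon)\ge c_0\varepsilon/t$.*

*Proof.* All constants in this proof are absolute, and $c_0$ is chosen last.

*Step 1: a largest slice.* Let $\Sigma$ be a slice of depth $t$ of maximal volume $v$. By John's theorem, there are a point $m$ and an ellipsoid $D$ centered at $0$ with $m+D\subset\Sigma\subset m+3D$. Put $u=m/\|m\|$. We claim that every unit functional $y$ with $\langle u,y\rangle\ge1-t$ satisfies

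$$|\langle z,y\rangle|\le2t\quad(z\in D),\qquad J^{-1}y-u\in KD.\tag{3.2}$$

Indeed, $\langle m,y\rangle\ge1-2t$ and $\|m\pm z\|\le1$. This gives the first assertion and shows that $m+D\subset\Sigma(y,4t)$. The homothety with center $J^{-1}y$ and ratio $1/4$ maps $\Sigma(y,4t)$ into $\Sigma(y,t)$. Hence

$$\operatorname{vol}\operatorname{conv}\big((m+D)\cup\{J^{-1}y\}\big)\le64v\le64\cdot27\operatorname{vol}D,$$

which forces $J^{-1}y-m\in KD$. Applying this also to $y=Ju$ proves (3.2).

*Step 2: coordinates.* Give $\ker Ju$ a Euclidean norm that is $\sqrt2$-equivalent to its own. The projection of $D$ onto $\ker Ju$ along $u$ is an ellipse with semiaxes $a\ge b$, in orthonormal directions $v_1,v_2$. Write $x=x(0)u+x(1)v_1+x(2)v_2$, and use the dual coordinates in $E^*$. Both norms are then $K$-equivalent to the Euclidean norm of $\mathbb R^3$, and $Ju=(1,0,0)$. Since $|z(0)|\le2t$ on $D$, we have $\varepsilon^2t\le v\le Ktab$. As $a\le K$, it follows that

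$$ab\ge c\varepsilon^2,\qquad a\ge c\varepsilon,\qquad b\ge c\varepsilon^2.\tag{3.3}$$

For $\xi\in\mathbb R^2$, put $H(\xi)=\|(1,\xi)\|_{E^*}-1$. This function is convex, nonnegative, and continuously differentiable, and $H(0)=0$. If $y=(1,\xi)/(1+H(\xi))$, then the last two coordinates of $J^{-1}y$ are $\nabla H(\xi)$. Whenever $H(\xi)\le t$, (3.2) applies to this $y$ and to $Ju$. It yields

$$|\xi_1|\le\frac{6t}a,\quad|\xi_2|\le\frac{6t}b,\quad|\partial_1H|\le Ka,\quad|\partial_2H|\le Kb,\quad(J^{-1}y)(0)\ge1-Kt.\tag{3.4}$$

In particular, $H\le\xi\cdot\nabla H\le Kt$ there.

*Step 3: a rotating flow.* Let $\lambda=K_1a$, where $K_1$ is a large constant, and define the affine monotone operator $L:E\to E^*$ by

$$Lx=\big(\lambda,-x(2),x(1)\big).$$

Fix $y_0=\frac34(1,\xi^0)$ with $H(\xi^0)=t/2$, so that $\|y_0\|\le1$. Consider any solution of

$$y'=-LJ^{-1}y\tag{3.5}$$

starting at $y_0$. Write $y=s(1,\xi)$ and $x=J^{-1}y$. Then $(x(1),x(2))=s(1+H)\nabla H$, and

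$$s'=-\lambda,\qquad\xi'=(1+H)(\partial_2H,-\partial_1H)+\frac\lambda s\xi,\qquad H'=\frac\lambda s\,\xi\cdot\nabla H.$$

Thus $s\ge1/2$ and $t/2\le H\le t$ on a time interval $I=[0,c/\lambda]$. On $I$,

$$\xi_2\xi_1'-\xi_1\xi_2'=(1+H)\,\xi\cdot\nabla H\ge t/2.$$

By (3.4), the polar angle of $(a\xi_1,b\xi_2)$ therefore decreases at a rate of at least $ab/(144t)$. By (3.3), $b/t$ is large when $c_0$ is small. So $\xi$ makes at least $cb/t$ full revolutions during $I$.

When $\xi_2=0$, we have $\xi_1\partial_1H\ge t/2$. Thus $\partial_1H$ has the sign of $\xi_1$, and $|\partial_1H|\ge a/12$. Hence $x(1)$ crosses the interval $[-a/24,a/24]$ at least $cb/t$ times.

Moreover, (3.4) gives $x(0)\ge1/3$ and, if $K_1$ is large, $\|Lx\|\le2\lambda$ on $I$. Since $\langle x,Lx\rangle=\lambda x(0)$, the curve $x$ stays in the open set

$$\Omega=\{x:\langle x,Lx\rangle>\rho\|Lx\|\}.$$

*Step 4: the orbit.* The union of the graph of $L|_\Omega$ and $B_\rho\times\{0\}$ is monotone. Let $A$ be a maximal monotone extension of it.

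For $\kappa>0$, consider the orbit of $\kappa L$ starting at $J^{-1}y_0$. It satisfies

$$Jw_n=Jx_n-\kappa Lw_n,\qquad Jx_{n+1}=Jx_n-\kappa\beta_nLw_n.$$

Pairing the first equation with $w_n$ gives $\|w_n\|\le\|x_n\|+\kappa\lambda$, and so $\|x_{n+1}\|\le\|x_n\|+\kappa\beta_n\lambda$. Assign the time $\kappa\sum_{i<n}\beta_i$ to $Jx_n$ and interpolate linearly. For $\kappa\le1$ these polygons are uniformly bounded and uniformly Lipschitz on $I$, and $Jw_n-Jx_n=O(\kappa)$. By the Arzelà–Ascoli theorem and the continuity of $LJ^{-1}$, they converge uniformly along some sequence $\kappa\to0$ to a solution of (3.5).

For small $\kappa$ in this sequence, all $w_n$ with times in $I$ lie in $\Omega$. This part of the orbit is therefore also an orbit of $\kappa A$. Its coordinate $x_n(1)$ crosses $[-a/25,a/25]$ at least $cb/t$ times, in steps as small as we please. Since $a\ge c\varepsilon$, each crossing contains at least $a/\varepsilon$ fluctuations of size $c_0\varepsilon$, if $c_0$ is small. By (3.3), the total is at least $cab/(\varepsilon t)\ge c\varepsilon/t$. $\square$

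To use this proposition we need two nearly flat directions at the same point, whereas the modulus of convexity supplies only one. Put

$$\Delta_hg(x)=g(x+h)+g(x-h)-2g(x).$$

Say that a Banach space $Y$ has *property $P(\varepsilon,\theta)$* if there is a convex $1$-Lipschitz function $g:Y\to\mathbb R$ with $\Delta_hg(x)\ge\theta$ whenever $\|x\|\le1$ and $\|h\|=\varepsilon$. By convexity, the same inequality then holds for $\|h\|\ge\varepsilon$. The next lemma is a version, for convex functions, of the submultiplicativity principle behind Pisier's renorming theorem [15].

**LEMMA 3.3.** *Let $0<\varepsilon<1/2$ and $s\ge2$. If $Y$ has $P(\varepsilon,\theta)$ with $\theta\ge8(2\varepsilon)^s$, then $Y$ has an equivalent norm of power type $s$.*

*Proof.* We first show that $P(\varepsilon,\theta)$ and $P(\varepsilon',\theta')$ imply $P(2\varepsilon\varepsilon',\theta\theta'/4)$. Let $g$ and $\tilde g$ witness the two properties, with $\tilde g(0)=0$. For $\|x\|\le1$, let $l_x$ be an affine support of $g$ at $x$. Put

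$$f(z)=\sup_{\|x\|\le1}\Big[l_x(z)+\frac\theta2\,\tilde g\Big(\frac{z-x}{2\varepsilon}\Big)\Big].$$

Since $\theta\le2\varepsilon$, the convex function $f$ is $2$-Lipschitz.

Let $\|z\|\le1$, so that $f(z)\ge g(z)$. Suppose that $\|z-x\|\ge2\varepsilon$, and put $h=\varepsilon(z-x)/\|z-x\|$. Then $(g-l_x)(x+2h)\ge\Delta_hg(x+h)\ge\theta$. By convexity, $(g-l_x)(z)\ge\theta\|z-x\|/(2\varepsilon)$, so the bracket is less than $g(z)$. The supremum defining $f(z)$ may therefore be restricted to $\|z-x\|<2\varepsilon$. Each remaining bracket has second differences at least $\theta\theta'/2$ at $z$, for increments of norm $2\varepsilon\varepsilon'$. Hence so does $f$, and $f/2$ is the required function.

By induction, $Y$ has $P\big((2\varepsilon)^k/2,\,4(\theta/4)^k\big)$ for every $k\ge1$, with a witness $g_k$ vanishing at $0$. Since $\theta/8\ge(2\varepsilon)^s$, the function $g=\sum_k2^{-k}g_k$ satisfies $\Delta_hg(x)\ge\eta\|h\|^s$ for $\|x\|,\|h\|\le1$ and some $\eta>0$.

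Put $\Phi(x)=g(x)+g(-x)+\|x\|$. This function is even, convex, and $3$-Lipschitz, and $\|x\|\le\Phi(x)\le3\|x\|$. If $\Phi(x\pm h)\le1$, then $\Phi(x)\le1-\eta\|h\|^s$, so $\Phi\big((1+\eta\|h\|^s/3)x\big)\le1$. Thus $\{\Phi\le1\}$ is the unit ball of a norm of power type $s$. $\square$

**PROPOSITION 3.4.** *Suppose that $q=q(E)>2$. For every sufficiently small $\varepsilon>0$, the unit ball of some three-dimensional quotient of $E$ has a slice of depth $t=18(2\varepsilon)^q$ and of normalized volume at least $c\varepsilon^2t$.*

*Proof.* Put $\theta=t/2$. No closed subspace $Y\subset E$ of finite codimension has $P(\varepsilon,\theta)$. Otherwise Lemma 3.3 would apply with some $s\in[2,q)$. Then $Y$, and hence $E$, would have an equivalent norm of power type $s$.

Fix a unit vector $e$ and put $E_0=\ker Je$. The set $\mathcal G$ of convex $1$-Lipschitz functions on $E_0$ that vanish at $0$ is convex and compact for pointwise convergence. Since $E_0$ fails $P(\varepsilon,\theta)$, there are finitely many pairs $z_i,h_i\in E_0$, with $\|z_i\|\le1$ and $\|h_i\|=\varepsilon$, such that no $g\in\mathcal G$ satisfies $\Delta_{h_i}g(z_i)\ge\theta$ for all $i$. Separation in finite dimensions gives weights $\mu_i\ge0$ with sum $1$ such that

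$$\sum_i\mu_i\Delta_{h_i}g(z_i)<\theta\qquad(g\in\mathcal G).\tag{3.6}$$

Write $f=\|\cdot\|$. The space $Y=E_0\cap\bigcap_i\ker Jh_i$ also fails $P(\varepsilon,\theta)$. Applying this to the function $z\mapsto\sum_i\mu_if(e+z_i+z)$, we find $z,k\in Y$ with $\|z\|\le1$, $\|k\|=\varepsilon$, and

$$\sum_i\mu_i\Delta_kf(e+z_i+z)<\theta.$$

Add (3.6) for $g=f(e+z+\cdot)-f(e+z)$. For some $i$, the vectors $u=e+z_i+z$ and $h=h_i$ satisfy

$$\Delta_hf(u)+\Delta_kf(u)<t.\tag{3.7}$$

We have $\|u\|\le3$, $\langle u,Je\rangle=1$, and $\langle h,Je\rangle=\langle k,Je\rangle=\langle k,Jh\rangle=0$. So $u,h/\varepsilon,k/\varepsilon$ are linearly independent, and their second and third coordinate functionals have extensions $h^*,k^*\in E^*$ of norm at most $8$. Put $y=Ju/\|u\|$ and $W=\operatorname{span}\{y,h^*,k^*\}$. In the coordinates given by these three functionals, the unit ball of $W^*$ has volume at most $512$.

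The norms of $u+h$ and $u+k$ lie in $[1,4]$. By (3.7), they exceed $\langle u+h,y\rangle$ and $\langle u+k,y\rangle$, respectively, by less than $t$. Hence the slice $\Sigma(y,t)$ of $W^*$ contains the images of

$$\frac u{\|u\|},\qquad(1-t)\frac u{\|u\|},\qquad\frac{u+h}{\|u+h\|},\qquad\frac{u+k}{\|u+k\|}.$$

These span a tetrahedron of volume at least $t(\varepsilon/4)^2/6$. $\square$

**THEOREM 3.5.** *For all sufficiently small $\varepsilon>0$, $N_{\rm res}(\varepsilon)\ge c\,\varepsilon^{1-q(E)}$.*

*Proof.* If $q(E)=2$, use (2.2). Otherwise the depth $t$ in Proposition 3.4 is $o(\varepsilon^2)$, so Proposition 3.2 applies to the quotient found there. Its constants do not depend on the quotient. Lemma 2.4 gives $N_{\rm res}(c\varepsilon)\ge c\varepsilon/t$, and the assertion follows by rescaling $\varepsilon$. $\square$

The operator $L$ above is not a subdifferential, so convex functions require another construction. We will make an orbit follow a prescribed path. For smooth curves and gradient flows in Euclidean space, a result of this kind is due to Durand-Cartagena and Lemenant [7]. By the *arc* $[a,b]$ we mean the image under $J^{-1}$ of the segment from $Ja$ to $Jb$.

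**LEMMA 3.6.** *Let $\nu\in E^*\setminus\{0\}$, $\gamma>\rho\|\nu\|$, and $R>\rho$. Suppose that one of the following holds:*

(I) *$\|a\|\le R$, $Ja-Jb=\nu$, and $\langle b,\nu\rangle=\gamma$;*

(II) *$\|a\|>R$, $b=Ra/\|a\|$, and $\langle a,\nu\rangle=\gamma$.*

*For every open set $U\supset[a,b]$ and every $\eta>0$, there is $\eta'>0$ with the following property. Let $\kappa,\kappa'>0$, and let $\psi\ge0$ be a Lipschitz convex function that vanishes on $U\cup B_\rho$. Then every orbit of*

$$\psi+\kappa(\|\cdot\|-R)_++\kappa'(\langle\cdot,\nu\rangle-\gamma)_+$$

*that starts in the unit ball and comes within $\eta'$ of $a$ converges to a point within $\eta$ of $b$.*

*Proof.* Put $(\lambda_0,s_0)=(1,1)$ in case (I) and $(\lambda_0,s_0)=(R/\|a\|,0)$ in case (II). For $y\in E^*$, the function $m_y(s)=\langle J^{-1}(y-s\nu),\nu\rangle$ is strictly decreasing, and it is the derivative of $-\|y-s\nu\|^2/2$. In both cases $m_{Ja}(s_0)=\gamma$, and $\lambda_0\|Ja-s\nu\|\le R$ on $[0,s_0]$.

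Choose $\lambda_1<\lambda_0$ close to $\lambda_0$, and then $s_1>s_0$ close to $s_0$. For all $y$ near $Ja$,

$$m_y(s_1)<\gamma,\qquad\lambda_1\|y-s\nu\|<R\quad(0\le s\le s_1).\tag{3.8}$$

The set $Z=\{\lambda(y-s\nu):\lambda_1\le\lambda\le1,\ 0\le s\le s_1\}$ is compact and convex. It tends to the segment from $Ja$ to $Jb$ as $(\lambda_1,s_1,y)\to(\lambda_0,s_0,Ja)$. Also, $b$ is the only point $x\in[a,b]$ with $\|x\|\le R$ and $\langle x,\nu\rangle\le\gamma$. By compactness, we may therefore assume that $J^{-1}Z\subset U$, and that every point of $J^{-1}Z$ satisfying these two inequalities is within $\eta$ of $b$.

Let $Jx=\lambda(y-s\nu)\in Z$, and let $w$ be the value of the resolvent at $x$ when $\psi$ is omitted. Then $Jx=(1+\mu)Jw+\sigma\nu$ with $\mu,\sigma\ge0$. Here $\mu>0$ only if $\|w\|\ge R$, and $\sigma>0$ only if $\langle w,\nu\rangle\ge\gamma$. Thus

$$Jw=\lambda'(y-s'\nu),\qquad\lambda'=\lambda/(1+\mu),\qquad s'=s+\sigma/\lambda.$$

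If $s'>s_1$, then $\sigma>0$, although $\langle w,\nu\rangle=\lambda'm_y(s')<\gamma$. So $s'\le s_1$. If $\lambda'<\lambda_1$, then $\mu>0$, although $\|w\|<R$ by (3.8). So $Jw\in Z$.

Since $\psi$ vanishes near $w$, including $\psi$ does not change $w$. As $Z$ is convex, an orbit with $Jx_N=y$ stays in $J^{-1}Z$ from then on. Its limit is a minimizer, so it satisfies $\|x\|\le R$ and $\langle x,\nu\rangle\le\gamma$. $\square$

Consider a sequence $a_0,b_0,a_1,b_1,\dots$, either infinite or ending with some $a_k$. Put $\nu_k=Ja_k-Jb_k$, and let $\Gamma_k$ consist of $a_k$ and all the arcs between consecutive terms from $a_k$ on. We call the sequence a *chain* if $\rho<\|a_k\|\le1$ and

$$a_{k+1}\in(0,1)\,b_k,\qquad\langle b_k,\nu_k\rangle>\rho\|\nu_k\|,\qquad\sup_{x\in\Gamma_{k+1}}\langle x,\nu_k\rangle<\langle b_k,\nu_k\rangle.\tag{3.9}$$

As in the last proof, the first two conditions make the norm strictly decreasing along the arcs.

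**PROPOSITION 3.7.** *Given a chain and numbers $\eta_k>0$, there is a Lipschitz convex function $\varphi\ge0$, vanishing on $B_\rho$, whose orbit from $a_0$ satisfies $\|x_{n_k}-a_k\|<\eta_k$ for some $n_0<n_1<\cdots$.*

*Proof.* All functions below are nonnegative, convex, Lipschitz, and zero on $B_\rho$. We need a stability property. Let $x,x'$ lie in the unit ball, and let $w$ and $w'$ be the resolvent values for $\varphi$ at $x$ and for $\varphi+\chi$ at $x'$. Monotonicity gives

$$\langle w-w',Jw-Jw'\rangle\le2\big(\|Jx-Jx'\|+\operatorname{Lip}\chi\big).$$

By Lemma 2.3(1) and induction, any fixed term of the orbit changes arbitrarily little when $\operatorname{Lip}\chi$ is small.

Put $R_k=\|a_k\|$. We construct open sets $U_k\supset\Gamma_k$ and functions

$$\varphi_k=\psi_k+\kappa_k(\|\cdot\|-R_k)_+,\qquad\psi_k=0\text{ on }U_k.$$

The limit $\tilde a_k$ of the orbit of $\varphi_k$ is to satisfy $\|\tilde a_k-a_k\|<\eta_k$. Unless $a_k$ is the last term, $\tilde a_k$ is also to be so close to $a_k$ that $[\tilde a_k,b_k]\subset U_k$ and that (3.9) holds with $\nu=J\tilde a_k-Jb_k$ in place of $\nu_k$. Note that $\|\tilde a_k\|\le R_k$. We start with $U_0=E$, $\psi_0=0$, and $\kappa_0=1$.

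Given stage $k$, put $\gamma=\langle b_k,\nu\rangle$ and

$$U'=U_k\cap\{\|x\|<R_k\},\qquad U_{k+1}=U'\cap\{\langle x,\nu\rangle<\gamma\}.$$

Then $\varphi_k=0$ on $U'\supset[b_k,a_{k+1}]$, and $U_{k+1}\supset\Gamma_{k+1}$. This fixes the accuracy $\eta$ required of $\tilde a_{k+1}$. Let $\eta'$ be given by case (II) of Lemma 3.6 for $[b_k,a_{k+1}]$, $R_{k+1}$, and $U'$.

Put $\psi_{k+1}=\varphi_k+\kappa'(\langle\cdot,\nu\rangle-\gamma)_+$. By stability, its orbit comes as close to $\tilde a_k$ as we please when $\kappa'$ is small. By case (I) for $[\tilde a_k,b_k]$, $R_k$, and $U_k$, we can thus make its limit lie within $\eta'/2$ of $b_k$. For small $\kappa_{k+1}$, the orbit of $\varphi_{k+1}$ then comes within $\eta'$ of $b_k$. Its limit is therefore within $\eta$ of $a_{k+1}$, which completes the induction.

At stage $k$, choose $n_k>n_{k-1}$ such that term $n_k$ of the orbit of $\varphi_k$ is at distance less than $\eta_k$ from $a_k$. Take the sum of all later weights so small that this remains true. Then $\varphi=\sup_k\varphi_k$ has the required properties. $\square$

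The next chain turns slowly from each coordinate axis to the following one. This device comes from the Hilbert space examples of Genel and Lindenstrauss [9] and Hundal [10].

**PROPOSITION 3.8.** *Let $2<p<\infty$, and let $\tau_1>\tau_2>\dots>0$ satisfy $\sum\tau_m\le1/20$. There are a chain in $\ell_p$ and indices $k_1<k_2<\cdots$ with*

$$\|a_{k_{m+1}}-a_{k_m}\|>\tfrac12\tau_m^{1/(p-1)}.$$

*Each finite initial part of the chain involves finitely many coordinates, and $\|a_0\|<1$.*

*Proof.* Let $s=p/(p-1)\in(1,2)$, and let $e_0,e_1,\dots$ be the unit vectors of $\ell_s$. If $y\ge0$ and $x=J^{-1}y$, then

$$x(i)=\|y\|^{2-s}y(i)^{s-1}.\tag{3.10}$$

We construct a polygon with vertices $y_k$ in the positive cone of $\ell_s$, starting from $y_0=\frac34e_0+\tau_1e_1$. Write its points as $y=y(0)e_0+\xi$. Each step replaces $\xi$ by some $\xi'$ and lowers $y(0)$ by $\|\xi-\xi'\|$.

Stage $m$ begins, at index $k_m$, with $\xi=\tau_me_m$. Take successive points $\zeta_0=e_m,\zeta_1,\dots,\zeta_l=e_{m+1}$ on the positive quarter of the unit circle of $\operatorname{span}\{e_m,e_{m+1}\}$. The *turning steps* are

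$$\xi=\sigma\zeta_{j-1}\ \longmapsto\ \xi'=\sigma\langle J^{-1}\zeta_j,\zeta_{j-1}\rangle\zeta_j.$$

By uniform smoothness, $0\le1-\langle J^{-1}\zeta_j,\zeta_{j-1}\rangle=o(\|\zeta_j-\zeta_{j-1}\|)$ uniformly. The quarter circle has length at most $2$. So a sufficiently fine subdivision leads to $\sigma e_{m+1}$ with $\sigma>\tau_{m+1}$. One *shrinking step* then leads to $\tau_{m+1}e_{m+1}$. In this stage $\xi$ travels a distance of at most $3\tau_m$, so $y(0)\ge3/5$ throughout the construction.

Consider a step from $y_k$ to $y_{k+1}$, and put $b=J^{-1}y_{k+1}$ and $\nu=y_k-y_{k+1}$. The number $\langle b,\xi-\xi'\rangle$ is zero in a turning step and positive in a shrinking step. Since $b(0)\ge3/5$,

$$\langle b,\nu\rangle\ge\tfrac35\|\xi-\xi'\|\ge\tfrac3{10}\|\nu\|.\tag{3.11}$$

Hence $\|y\|$ decreases along the polygon, and by (3.10) so does $x(0)$. We claim that

$$\langle x,\nu\rangle\le\langle b,\nu\rangle\tag{3.12}$$

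whenever $y=Jx$ lies on the polygon from $y_{k+1}$ on. It suffices to show that $\langle x,\xi-\xi'\rangle\le\langle b,\xi-\xi'\rangle$.

In a turning step, $\xi-\xi'$ is a positive multiple of $\zeta_j(m+1)^{s-1}e_m-\zeta_j(m)^{s-1}e_{m+1}$. All later points satisfy $y(m)\zeta_j(m+1)\le y(m+1)\zeta_j(m)$. So $\langle x,\xi-\xi'\rangle\le0$ by (3.10). In a shrinking step, $\xi-\xi'$ is a positive multiple of $e_{m+1}$. Afterwards $y(m+1)$ never increases, and hence neither does $x(m+1)$. This proves (3.12).

Choose $1=r_0>r_1>\dots>9/10$, and put $a_k=r_kJ^{-1}y_k$ and $b_k=r_kJ^{-1}y_{k+1}$. By (3.11) and (3.12), this is a chain. Finally, (3.10) gives $a_{k_m}(m)\ge\frac9{10}\cdot\frac35\,\tau_m^{s-1}$, while $a_{k_{m+1}}(m)=0$. $\square$

**THEOREM 3.9.** *For all sufficiently small $\varepsilon>0$, $N_{\min}(\varepsilon)\ge c\,\varepsilon^{1-q_0(E)}$.*

*Proof.* By (2.2), we may assume that $q_0(E)>2$, so that $E$ is infinite-dimensional. Let $s$ be the supremum of the types of $E^*$. Then $s>1$, since $E^*$ is uniformly convex. The type of $E^*$ gives the conjugate cotype of $E$, so $p=s/(s-1)\ge q_0(E)$.

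In Proposition 3.8, we can arrange that $\tau_m\ge(4\varepsilon)^{p-1}$ for $m\le M$, where $M\ge c\varepsilon^{1-p}$. This gives a finite chain in some $\ell_p^d$ with $M$ successive displacements larger than $2\varepsilon$.

Keep its dual vertices $Ja_k,Jb_k\in\mathbb R^d$ fixed. By Proposition 2.2, there are norms on $\mathbb R^d$, arbitrarily close to that of $\ell_s^d$, for which $\mathbb R^d$ is isometric to a subspace $W$ of $E^*$. When differentiable convex functions on $\mathbb R^d$ converge pointwise to a differentiable function, their gradients converge uniformly on compact sets. The first condition in (3.9) depends only on the dual vertices, and the remaining conditions hold here as finitely many strict inequalities. So for a sufficiently close norm, the same dual vertices define a chain in $W^*$ with $M$ displacements larger than $2\varepsilon$. Proposition 3.7 and Lemma 2.4 give $N_{\min}(\varepsilon)\ge M$. $\square$

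## 4. Applications

The iteration (1.1) depends on the norm, so one may try to improve it by renorming. Call

$$\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}$$

the *exponent* of a function $N$.

**THEOREM 4.1.** *Over all equivalent uniformly convex and uniformly smooth norms on $E$, the infimum of the exponent of $N_{\rm res}$ equals $q(E)-1$. The same holds for $N_{\rm rel}$, and also for $N_{\min}$ if $q_0(E)=q(E)$.*

*Proof.* The numbers $q(E)$ and $q_0(E)$ do not change under renorming, so Theorems 3.5 and 3.9 give the lower bounds. By Theorem 3.1, it remains to find a uniformly smooth norm of power type $q$ for each $q>q(E)$.

This is the standard averaging of norms; see [6]. Let $|\cdot|$ have power type $q$, and put $s=q/(q-1)$. The norms $(\|\cdot\|^q+|\cdot|^q/k)^{1/q}$ also have power type $q$. Their dual norms $M_k$ have smoothness of power type $s$, and converge uniformly on bounded sets to the uniformly convex norm of $E^*$. If $\mu_k>0$ decrease fast enough, then $(\sum\mu_kM_k^s)^{1/s}$ is uniformly convex and has smoothness of power type $s$. Its dual norm is as required. $\square$

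The equality $q_0(E)=q(E)$ holds, for example, in superreflexive Banach lattices [11, Section 1.f]. In $L_p$ with $1<p\le2$, all three fluctuation numbers have order $1/\varepsilon$, by (2.2) and Theorem 3.1. For $p>2$ we obtain the following.

**THEOREM 4.2.** *Let $E=L_p(\mu)$, where $2<p<\infty$ and $\dim E\ge3$. Then $N_{\rm rel}(\varepsilon)$ and $N_{\rm res}(\varepsilon)$ have exact order $\varepsilon^{1-p}$. If $E$ is infinite-dimensional, the following also hold.*

(1) *$N_{\min}(\varepsilon)$ has exact order $\varepsilon^{1-p}$, and no equivalent uniformly convex and uniformly smooth norm lowers this order.*

(2) *Every orbit with $B_\rho\subset F(T)$ and $\|x_0\|\le1$ satisfies $\sum_m\|x_{n_{m+1}}-x_{n_m}\|^{p-1}\le K$ along every subsequence. One such orbit, of a Lipschitz convex function, has a subsequence with*

$$\sum_m\|x_{n_{m+1}}-x_{n_m}\|^r=\infty\qquad\text{for every }0<r<p-1.$$

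*Proof.* The norm has power type $p$, so Theorem 3.1 gives the upper bounds. The slice $\{x(0)\ge1-t\}$ of the unit ball of $\ell_p^3$ contains the box $[1-t,1-t/2]\times[0,(t/4)^{1/p}]^2$. Since $\ell_p^3$ is a quotient of $E$, Proposition 3.2 and Lemma 2.4 give $N_{\rm res}(\varepsilon)\ge c\varepsilon^{1-p}$.

In infinite dimensions $q_0(E)=p$, so (1) follows from Theorem 3.9. By Lemma 2.3(1), $\|x-y\|^{p-1}\le K\|Jx-Jy\|$ on the unit ball. With Proposition 2.1, this gives the first part of (2). For the second part, take $\tau_m=c/(m\log^2(m+1))$ in Proposition 3.8 and apply Proposition 3.7. Then lift the orbit from the quotient $\ell_p$ to $E$ as in Lemma 2.4. $\square$

The restriction $\dim E\ge3$ is necessary, by the next theorem and the inequality $p/2<p-1$. In particular, resolvents do not attain the bound of Theorem 3.1 for every norm.

**THEOREM 4.3.** *If $\dim E=2$ and the norm has power type $p>2$, then $N_{\rm res}(\varepsilon)\le K\varepsilon^{-p/2}$.*

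*Proof.* Consider an orbit (2.1) with $B_\rho\subset A^{-1}0$ and $\|x_0\|\le1$. For $n\le m\le k$, put $\ell=\sum_{n\le i<k}\|Jx_i-Jx_{i+1}\|\le5$. We claim that

$$\|x_m-x_n\|+\|x_k-x_m\|\le\|x_k-x_n\|+K\ell^{2/p}.\tag{4.1}$$

We may assume that $\ell>0$. Take unit vectors $u$ and $v$ with $x_n=\|x_n\|u$ and $\langle v,Ju\rangle=0$, and write $x=x(0)u+x(1)v$.

Every point $x$ on the arcs $[x_i,w_i]$, $n\le i<k$, satisfies $\|Jx-Jx_n\|\le\ell/\beta$. Thus $\|x\|$ is within $\ell/\beta$ of $\|x_n\|$, and $\big\|Jx-\|x\|Ju\big\|\le2\ell/\beta$. Pairing with $x$ gives $\big|x(0)-\|x\|\big|\le2\ell/\beta$. So $x(0)$ varies by at most $K\ell$ on these arcs. It therefore suffices to show that $x_m(1)$ is within $K\ell^{2/p}$ of the interval between $x_n(1)$ and $x_k(1)$.

Suppose otherwise. After changing the sign of $v$ if necessary, we have $x_m(1)=a$ and $x_n(1),x_k(1)\le a-5b$, where $b>0$ and $b^p/\ell^2$ exceeds a large constant. For points $x,x'$ on the arcs above, Lemma 2.3(1) then gives

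$$x(1)-x'(1)\ge b\ \Longrightarrow\ \langle v,Jx-Jx'\rangle\ge cb^{p-1}.\tag{4.2}$$

The path formed by the arcs $[x_i,x_{i+1}]$ has a part on which $x(1)$ goes from $a-b$ to $a$ and stays at least $a-b$. The image of this part under $J$ has length at most $\ell$. By (4.2), some arc meeting this part has $g_i\ne0$ and

$$\langle v,g_i\rangle\le-\sigma\|g_i\|,\qquad\sigma=cb^{p-1}/\ell.$$

The point $Jw_i$ lies at least as far in the direction $-g_i$ as $Jx_{i+1}$. So (4.2) also gives $w_i(1)>a-2b$.

In the same way, a descent from $a-4b$ to $a-5b$ gives an index $j$ with $\langle v,g_j\rangle\ge\sigma\|g_j\|$ and $w_j(1)<a-3b$. By monotonicity of $A$,

$$0\le\langle w_i-w_j,g_i-g_j\rangle\le(K\ell-b\sigma)(\|g_i\|+\|g_j\|)<0.$$

This contradiction proves (4.1).

Suppose now that there are $N\ge1$ fluctuations as in (1.2). List their endpoints as $i_0\le\dots\le i_{2^d}$, with $2^d\le4N$, repeating the last one if necessary. Bisect this list repeatedly and apply (4.1) at each bisection. At level $j$ there are $2^j$ intervals, and their values of $\ell$ sum to at most $5$. By concavity of $\ell\mapsto\ell^{2/p}$,

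$$N\varepsilon\le2+K\sum_{j<d}2^{j(1-2/p)}\le KN^{1-2/p}.$$

Hence $N\le K\varepsilon^{-p/2}$. $\square$
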